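\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\E}{\mathbb E}
\newcommand{\bPi}{\boldsymbol\Pi}

\begin{document}
\title[Distance to $M$ real eigenvalues]{The distance to a prescribed number of real eigenvalues for the real spherical ensemble}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $A,B$ be independent $N\times N$ standard real Gaussian matrices. The number of real eigenvalues of $AB^{-1}$ concentrates about its mean $\mu_N\sim\sqrt{\pi N/2}$. We ask how large a real perturbation of $(A,B)$ is needed to make this number equal to $M$. With probability tending to one, simultaneously for all $0\le M\le N$ of the parity of $N$ with $|M-\mu_N|\ge\sqrt N/\log N$, and up to powers of $\log N$, the answer is $(|M-\mu_N|/N)^{1/2}$ in the Frobenius norm and $N^{-1/2}$ in the operator norm. In particular, the distance from a Gaussian $N\times N\times2$ tensor to the tensors of real rank $N$ is of order one up to such factors, although that set has probability $e^{-\Theta(N^2)}$. The perturbations are built from a polynomial approximate null vector of the pencil. The lower bounds come from a stability estimate for the number of real eigenvalues which holds for all perturbations at once.
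\end{abstract}

\maketitle

\section{Introduction}
Take two independent $N\times N$ matrices $A,B$ of standard real Gaussians. The matrices $AB^{-1}$ make up the real spherical ensemble. Their number of real eigenvalues has mean $\mu_N\sim\sqrt{\pi N/2}$ \cite{EKS94} and variance asymptotic to $(2-\sqrt2)\mu_N$ \cite{FM12}. The probability $p^{\rm r}_{N,M}$ of an atypical value $M$ has been studied by Forrester \cite{Fo25}. He finds that $-\log p^{\rm r}_{N,M}$ is of order $\sqrt N$ when $M=0$, and when $M$ is proportional to $\sqrt N$ and away from the mean. Subject to an electrostatic hypothesis, it is of order $N^2$ when $M$ is proportional to $N$. For $M=N$ the latter is known unconditionally \cite{BF11}. Results of the same kind for the elliptic Ginibre ensemble are in \cite{BJLS25}.

One of the applications listed in \cite{Fo25} concerns the $N\times N\times2$ tensor with slices $A,B$. Its real rank is almost surely $N$ if all the eigenvalues are real, and $N+1$ if not \cite{tB91}. So rank $N$ is extremely unlikely. Someone fitting a rank $N$ model to the tensor, as in \cite{St08}, needs different information, namely the size of the error that remains. This suggests a metric counterpart of the problem of \cite{Fo25}: \emph{how far is a typical pair $(A,B)$ from one with exactly $M$ real eigenvalues?}

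Two bounds are immediate from earlier work. By Gaussian concentration, the median of the Euclidean distance is at most $(-2\log p^{\rm r}_{N,M})^{1/2}$. This is ${\rm O}(N^{1/4})$ for $M=0$ and ${\rm O}(N)$ for $M=N$. The second figure improves to ${\rm O}(\sqrt N)$ on setting one column of both matrices to zero, since a generic $N\times(N-1)\times2$ tensor has rank $N$ \cite{tBK99}. For deterministic pencils there is a large literature on related distances, surveyed in \cite{NP26}. It includes singular value characterisations of the distance to specified eigenvalues \cite{KMNT14}, and bounds and algorithms for the nearest singular pencil \cite{BHM98,DNN24}. We know of no earlier determination of the order of the distance asked for here.

We work with the pencil $\cA(z)=z_1A+z_2B$. A pencil is regular if its determinant is not identically zero. Its eigenvalues are then the $N$ zeros of the determinant on the Riemann sphere, and for invertible $B$ the corresponding ratios $-z_2/z_1$ are the eigenvalues of $AB^{-1}$. Let $\cN(\cA)$ be the number of real ones, with multiplicity. The rank, the operator norm $\|\Delta\|$ and the Frobenius norm $\|\Delta\|_F$ of a pencil $\Delta(z)=z_1\Delta_A+z_2\Delta_B$ mean those of the $N\times2N$ matrix $[\Delta_A\ \Delta_B]$. Put
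\[
d_{N,M}=\inf\{\|\Delta\|_F:\ \Delta\text{ real},\ \cA+\Delta\text{ regular},\ \cN(\cA+\Delta)=M\},
\]
and define $d^{\rm op}_{N,M}$ in the same way using $\|\Delta\|$. Our main result covers the large deviation regime, the intermediate regime and the case of no real eigenvalues by one formula.

\begin{prop}\label{P1}
Write $\ell=\log N$. There is an absolute constant $C$ such that the following holds with probability tending to one as $N\to\infty$. For every $0\le M\le N$ of the parity of $N$ with $|M-\mu_N|\ge\sqrt N/\ell$,
\begin{equation}\label{main}
\ell^{-C}\,\frac{|M-\mu_N|}{N}\le d_{N,M}^2\le\ell^{C}\,\frac{|M-\mu_N|}{N},
\qquad
\frac{\ell^{-C}}{\sqrt N}\le d^{\rm op}_{N,M}\le\frac{\ell^{C}}{\sqrt N}.
\end{equation}
\end{prop}

The distance from the tensor to those of real rank at most $N$ is $d_{N,N}$ (Remark \ref{R1}). It therefore lies between $\ell^{-C}$ and $\ell^C$, while the tensor has norm about $\sqrt2N$. At the other end, for even $N$, removing every real eigenvalue costs $N^{-1/4+{\rm o}(1)}$. In the operator norm all values of $M$ become accessible at one scale, which up to logarithms is that of the least singular value of $A$.

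Proposition \ref{P1} follows from a construction and a stability estimate.

\begin{prop}\label{P2}
With probability tending to one, both of the following hold.
\begin{enumerate}
\item[(i)] For every nonzero real binary form $q$ of degree $M$, $1\le M\le N$, there is a real pencil $\Delta$ of rank at most $M$, with $\|\Delta\|\le\ell^C/\sqrt N$, such that $\det(\cA+\Delta)$ is a multiple (possibly zero) of $q$.
\item[(ii)] For every $0\le M\le N$ of the parity of $N$ there is a real $\Delta$ such that $\cA+\Delta$ is regular, $\cN(\cA+\Delta)=M$, $\|\Delta\|\le\ell^C/\sqrt N$ and $\|\Delta\|_F^2\le\ell^C(M+\sqrt N)/N$.
\end{enumerate}
\end{prop}

\begin{prop}\label{P3}
With probability tending to one, every real $\Delta$ for which $\cA+\Delta$ is regular satisfies
\begin{equation}\label{stab}
|\cN(\cA+\Delta)-\cN(\cA)|\le\ell^{-2}\sqrt N+\ell^CN\|\Delta\|_F^2,
\end{equation}
and the last term can be omitted when $\|\Delta\|\le\ell^{-C}/\sqrt N$.
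\end{prop}

Section \ref{S2} contains estimates for the small singular values and vectors of $\cA(z)$, uniformly on the sphere. The real ensemble is invariant only under rotations about one axis, and at nonreal $z$ the matrix $\cA(z)$ determines the whole pencil. We therefore obtain these estimates by exposing the rows one at a time. Proposition \ref{P2} is proved in Section \ref{S3}, and Propositions \ref{P3} and \ref{P1} in Section \ref{S4}. The asymptotics of $p^{\rm r}_{N,M}$ are not used.

\section{Resolvent estimates on the sphere}\label{S2}
\subsection{Notation and statement}
Throughout, $N$ is large and $c,C$ are positive absolute constants which may change from line to line. An event is \emph{overwhelmingly likely} if it fails with probability at most $e^{-c\ell^2}$. An example is $\|\cA\|\le3\sqrt N$, which we assume from now on.

Points $z,w$ are unit vectors in $\mathbb C^2$, $dz$ is the uniform probability measure, and $z^\perp=(-\bar z_2,\bar z_1)$. Modulo phases these points form the sphere of radius $1/2$, with chordal distance $\tau(z,w)=|z_1w_2-z_2w_1|$. A disc $D(z,r)$ with $r\le1$ has measure $r^2$. The real points form the equator. Singular values are listed in increasing order. Set
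\[
s=\ell^{44},\qquad\lambda_\nu=\frac{\nu^2}{N+\nu},\qquad
P_\nu(z)=\lambda_\nu\big(\lambda_\nu+\cA(z)^*\cA(z)\big)^{-1},
\]
and write $\lambda=\lambda_s$, $h=\lambda+\cA^*\cA$, $P=P_s=\lambda h^{-1}$. A tilde indicates that $\cA^*\cA$ is replaced by $\cA\cA^*$. We also need
\[
\cB(z)=\begin{pmatrix}\sqrt\lambda\,z_1I\\ \sqrt\lambda\,z_2I\\ \cA(z)\end{pmatrix},\qquad
\Pi=\cB h^{-1}\cB^*,\qquad
\Theta=h^{-1/2}\cB(z^\perp)^*(1-\Pi)\cB(z^\perp)h^{-1/2}.
\]
Since $\cB^*\cB=h$, the matrix $\Pi(z)$ is the projection onto the range of $\cB(z)$. The matrix $\Theta(z)$ measures the curvature of this family of subspaces.

\begin{prop}\label{P4}
It is overwhelmingly likely that for all $z,w$:
\begin{enumerate}
\item[(a)] $\tr P_\nu(z)=N\nu/(N+\nu)+{\rm O}(\ell^6)$ for $s\le\nu\le N^3$;
\item[(b)] $\tr P_\nu(z)P_{\nu'}(w)\le C\nu\nu'/(N\tau(z,w)^2+s)$ for $s\le\nu,\nu'\le N$;
\item[(c)] $\|\int P(z)\,dz\|\le s\ell^4/N$;
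\item[(d)] $\tr\Theta(z)\le2N$ and $\|\Theta(z)\|\le CN\ell^{-9}$.
\end{enumerate}
By transposition, the same is true of (a)--(c) for $\tilde P_\nu$.
\end{prop}

In the proof the spectral parameter is shifted as each row is added. This is the barrier device of \cite{BSS12}, and is also a discrete form of the method of characteristics. That method was used in \cite{CEX24} to prove bounds analogous to (b) for a single i.i.d.\ matrix with a scalar shift.

\subsection{Proof of Proposition \ref{P4}}
Fix $z,\nu$. Let $g_1^*,\dots,g_N^*$ be the rows of $\cA(z)$, and put
\[
\omega=\frac\nu{N+\nu},\qquad m_n=\nu+N-n,\qquad
W_n=\Big(m_n+\omega^{-1}\sum_{k\le n}g_kg_k^*\Big)^{-1}.
\]
Then $0<W_n\le1/m_n$ and $P_\nu=\nu W_N$. In the step from $n$ to $n+1$ we write $m=m_n$, $W=W_n$, $g=g_{n+1}$ and $U=(W^{-1}-1)^{-1}$. We have $W\le U\le(1+2/m)W$ and
\begin{equation}\label{step}
W_{n+1}=U-\frac{Ugg^*U}{\kappa},\qquad\kappa=\omega+g^*Ug,\qquad W=U-U^2+U^2W.
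\end{equation}

Let $\xi\in\mathbb R^{2N}$ be row $n+1$ of $[A\ B]$. A \emph{centred form of size $b$} is a variable $\xi^TZ\xi-\tr Z$, where $Z$ depends only on the earlier rows and $\|Z\|_F\le b$. If $g'$ is the analogue of $g$ at $w$, and $X$ depends only on the earlier rows, then
\[
g^*Xg'=\rho\tr X+(\text{a centred form of size }\|X\|_F),\qquad|\rho|^2=1-\tau(z,w)^2,
\]
where $\rho=w^*z$. A real centred form $Y$ of size $b$ satisfies $\E_ne^{\theta Y}\le e^{C\theta^2b^2}$ for $|\theta|\le c/b$, with $\E_n$ the expectation given $n$ rows. Hence it is overwhelmingly likely that a centred form is ${\rm O}(\ell^2b)$. Likewise, a sum over successive steps of centred forms with deterministic sizes $b_k$ is ${\rm O}(\ell^2(\sum b_k^2)^{1/2})$.

Each argument below assumes a bound up to step $n$ and recovers it at step $n+1$. Formally, the centred forms are set to zero after the first failure. All the quantities are Lipschitz in $z,w,\nu,\nu'$ with constant $N^C$, so a union bound over a net makes the conclusions uniform. We use repeatedly that $\sum_k1/m_k\le\ell$, and that $\sum_{k<n}m_k^{-1-\alpha}\le m_n^{-\alpha}/\alpha$ for $\alpha>0$.

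\smallskip
\emph{Part (a).} Let $t_n=\omega+\tr W_n-1$, so that $t_0=0$, and assume $|t_k|\le\ell^6/m_k$ for $k\le n$. Put $a=\tr U^2$. Then
\[
\kappa=1+t_n+X_1+{\rm O}(1/m),\qquad g^*U^2g=a+X_2,
\]
with centred forms $X_1,X_2$ of sizes ${\rm O}(m^{-1/2})$ and ${\rm O}(m^{-3/2})$. Taking the trace in \eqref{step} and expanding $1/\kappa$ gives
\[
t_{n+1}=t_n+\frac{a\,t_n}{1+t_n}+\frac{aX_1}{(1+t_n)^2}-\frac{X_2}{1+t_n}+{\rm O}(\ell^4m^{-2}).
\]
Since $\tr W\le1+t_n$, we have $a/(1+t_n)\le1/m+{\rm O}(m^{-2})$. Summation yields
\[
|t_k|\le C\ell^4/m_k+T_k\quad(k\le n+1),\qquad T_k:=\sum_{i<k}|t_i|/m_i.
\]
As $(m-1)(1+1/m)\le m$, it follows that $m_{k+1}T_{k+1}\le m_kT_k+C\ell^4/m_k$. Thus $|t_{n+1}|\le C\ell^5/m_{n+1}$, which closes the induction. At step $N$ this is (a). We have also shown that
\begin{equation}\label{kappa}
\tr W\le2,\qquad1/\kappa=1-X_1+{\rm O}(\ell^6/m)=1+{\rm O}(\ell^2m^{-1/2}).
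\end{equation}

\smallskip
\emph{Part (b).} Let $\nu\le\nu'$, and use primes for the quantities attached to $(w,\nu')$. Put
\[
F=F_n=\tr WW'\le2/m,\qquad y=y_n=1/F,\qquad\chi=\min(1,\sqrt y/m)\ge(2m)^{-1/2}.
\]
By \eqref{step},
\begin{multline*}
F_{n+1}=F+\Big(\tr UU'U-\frac{g^*UU'Ug}{\kappa}\Big)+\Big(\tr U'UU'-\frac{g'^*U'UU'g'}{\kappa'}\Big)\\
+\frac{|g^*UU'g'|^2}{\kappa\kappa'}+{\rm O}(F/m^2).
\end{multline*}
The positive matrices $UU'U$ and $U'UU'$ have trace ${\rm O}(F/m)$ and norm ${\rm O}(m^{-3})$, hence Frobenius norm ${\rm O}(F\chi/m)$. Also $\|UU'\|_F={\rm O}(\sqrt F/m)$. Split each quadratic form into its mean and its centred part, and insert \eqref{kappa}. This gives
\[
F_{n+1}=F+|\rho|^2F^2+Y+{\rm O}(\ell^6F\chi m^{-3/2}),
\]
where $Y$, the sum of the terms linear in the centred parts, has size ${\rm O}(F\chi/m)$. Taking reciprocals,
\begin{equation}\label{yrec}
y_{n+1}=y_n-|\rho|^2+Y'+{\rm O}(\ell^6y\chi m^{-3/2}),
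\end{equation}
with $Y'$ a centred form of size ${\rm O}(y\chi/m)$.

Now $y_0=(N+\nu)(N+\nu')/N$, so $y_*:=y_0-N|\rho|^2\ge N\tau^2+s$. Assume that $|y_k-y_0+k|\rho|^2|\le y_*/2$ for $k\le n$. Then $y\le2(y_*+m)$. Considering $m\le y_*$ and $m>y_*$ separately gives $y\chi\le C(y_*+\sqrt m)$. So the last two terms in \eqref{yrec} sum to ${\rm O}(\ell^6(y_*s^{-1/2}+\ell))={\rm o}(y_*)$, and the induction closes. We conclude that
\begin{equation}\label{Fn}
\tr W_nW_n'\le\frac{C}{N\tau(z,w)^2+s}\qquad(0\le n\le N).
\end{equation}
The case $n=N$ is (b).

\smallskip
\emph{Part (c).} Take $\nu=s$, put $\Sigma_n=\int W_n\,dz$, and assume $\|\Sigma_k\|\le\ell^4/N$ and \eqref{Fn} up to step $n$. The positive matrix $X=\int Ugg^*U\,dz$ has $\E_nX=\int U^2dz\le C\ell^4/(Nm)$. By \eqref{step} and \eqref{kappa}, with $\beta=1-C\ell^2m^{-1/2}$,
\begin{equation}\label{Sig}
\Sigma_{n+1}-\Sigma_n\le(1-\beta)\E_nX+\beta(\E_nX-X).
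\end{equation}
The first terms on the right sum to ${\rm o}(\ell^4/N)$. For a unit vector $x$, apply the bound $\operatorname{Var}(\xi^TZ\xi)\le2\|Z\|_F^2$ to each entry of $Xx$. With \eqref{Fn} and the Schur test this gives
\begin{align*}
\E_n|(X-\E_nX)x|^2&\le2\iint\tr\big(U(z)U(w)\big)\,|U(z)x|\,|U(w)x|\,dz\,dw\\
&\le\frac{C\ell}N\int|U(z)x|^2dz\le\frac{C\ell^5}{N^2m}.
\end{align*}

The matrix Freedman inequality \cite[Th.~1.2]{Tr11} concerns $N\times N$ Hermitian martingale differences bounded above by $bI$, whose conditional second moments sum to at most $\sigma^2I$. It says that some partial sum has an eigenvalue above $u$ with probability at most $N\exp(-u^2/(2\sigma^2+2bu/3))$. For the last terms in \eqref{Sig} we can take $b=C\ell^4/(Ns)$, $\sigma^2=C\ell^6/N^2$ and $u=\ell^4/(2N)$. Since $\Sigma_0\le1/N$, the induction closes and (c) follows.

\smallskip
\emph{Part (d).} Take $\nu=s$, let $g'_k$ refer to $z^\perp$, and put
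\[
H=m+\omega^{-1}\sum_{k\le n}\binom{g_k}{g'_k}\binom{g_k}{g'_k}^{\!*},\qquad S_n=H_{22}-H_{21}WH_{12}.
\]
Here $H_{11}^{-1}=W$. The matrix $\Theta$ is similar to $W_NS_N$. For $k=1,2$ let $\phi_k(n)=\tr(W_nS_n)^k$, so that $\phi_k(0)=N$. Assume $\phi_1\le2N$ up to step $n$.

Set $J=(-H_{21}U,\ I)$, $\hat S=J(H-1)J^*$ and $\gamma=J\binom g{g'}$. Then $\hat S$ is the Schur complement of $H-1$, and $S_{n+1}=\hat S+\gamma\gamma^*/\kappa$. The covariance $\Gamma=JJ^*$ of $\gamma$ satisfies $\Gamma\le\hat S/(m-1)$. Moreover
\[
S_n-\hat S=1+H_{21}(U-W)H_{12}\ge(1-1/m)\Gamma.
\]
Hence $\hat S+\Gamma\le(1+2m^{-2})S_n$. As $0\le U-U^2\le W$, monotonicity gives
\begin{equation}\label{mono}
\tr\big[(U-U^2)(\hat S+\Gamma)\big]^k\le\phi_k(n)+CN^km^{-2}.
\end{equation}

With $K=U^{1/2}\hat SU^{1/2}$, $p=U^{1/2}g$ and $q=U^{1/2}\gamma$ we have
\begin{equation}\label{phi}
\phi_k(n+1)=\tr\big[(1-pp^*/\kappa)(K+qq^*/\kappa)\big]^k.
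\end{equation}
Here $\tr K\le3N$, $\E_npp^*\le2/m$ and $\E_nqq^*\le2K/m$. It is therefore overwhelmingly likely that $|p|^2\le2$ and $|q|^2+p^*Kp\le C\ell^2N/m$. For $k=1$ the term of \eqref{phi} containing both $p$ and $q$ is nonpositive. For $k=2$, with $K'=K+qq^*/\kappa$, the right side of \eqref{phi} is
\[
\tr K'^2-2|K'p|^2/\kappa+(p^*K'p)^2/\kappa^2,
\]
and $|K'p-Kp|\le C|q|^2$, $|Kp|\le C\ell Nm^{-1/2}$. Using \eqref{kappa}, we find in both cases
\[
\phi_k(n+1)\le\tr K^k+k\,(q^*K^{k-1}q-p^*K^kp)+C\ell^4N^km^{-3/2}.
\]
The conditional mean of the first two terms is the left side of \eqref{mono}, up to ${\rm O}(N^km^{-2})$. Their centred part has size ${\rm O}(N^k/m)$, since it comes from two positive forms with means of that order. Summing over the steps gives $\phi_k(n+1)\le N+C\ell^4N^ks^{-1/2}$. This closes the induction and gives $\|\Theta\|^2\le\phi_2(N)\le CN^2\ell^{-18}$.
\hfill$\square$

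\subsection{The local size of a perturbation}
The effect of adding a complex matrix $X$ to $\cA(z)$ is controlled by the weighted trace norm
\[
\|X\|_z=\|\tilde h(z)^{-1/4}Xh(z)^{-1/4}\|_{\rm tr}.
\]
For a pencil $\Delta$ we write $\psi(z)=\|\Delta(z)\|_z$.

\begin{prop}\label{P5}
On the event of Proposition \ref{P4} the following hold for all $z$, $X$, $\Delta$, with a deterministic number $c_N$.
\begin{enumerate}
\item[(i)] $\tr h^{-1/2}\le C\ell\sqrt N$ and $\|X\|_z\le C\ell\sqrt N\|X\|$.
\item[(ii)] $\log|\det(\cA(z)+X)|\le c_N+C\ell^7+\|X\|_z$.
\item[(iii)] If $\sigma_1(\cA(z)+X)\ge N^{-20}$, then $\log|\det(\cA(z)+X)|\ge c_N-C\ell(s+\|X\|_z)$.
\item[(iv)] $\int\psi^2dz\le C\ell^3\|\Delta\|_F^2$. For points $p$ with mutual distances at least $r$, $\sum_p\psi(p)^2\le C\ell^3(N+r^{-2})\|\Delta\|_F^2$.
\end{enumerate}
\end{prop}

\begin{proof}
Comparison of the corresponding scalar functions on $[0,9N]$ shows that $h^{-1/2}\le C\sqrt N\sum_\nu P_\nu/\nu$, summed over $\nu=s,2s,4s,\ldots\le N$. Now (a) and H\"older's inequality give (i), while (b) gives
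\begin{equation}\label{ker}
\tr h(z)^{-1/2}h(w)^{-1/2}\le k(z,w):=\frac{C\ell^2}{\tau(z,w)^2+s/N},
\end{equation}
and similarly for $\tilde h$.

The derivative of $\log\det(\lambda_\nu+\cA^*\cA)$ with respect to $\log\lambda_\nu$ is $\tr P_\nu$. At $\nu=N^3$ this logarithm is $N\log\lambda_\nu+{\rm o}(1)$. Integrating (a) therefore shows that $\log\det h=2c_N+{\rm O}(\ell^7)$. Put $Q=\tilde h^{-1/4}(\cA+X)h^{-1/4}$, so that $\det(\cA+X)=(\det h)^{1/2}\det Q$. When $X=0$ we have $Q^*Q=1-P$. Hence in general $\|Q\|_{\rm tr}\le N+\|X\|_z$, and the arithmetic--geometric mean inequality gives (ii). By Mirsky's inequality, $\sum_i(1-\sigma_i(Q))_+\le\tr P+\|X\|_z$. Under the hypothesis of (iii) we have $\sigma_i(Q)\ge N^{-21}$, so that $\log\sigma_i(Q)\ge-C\ell(1-\sigma_i(Q))_+$. This proves (iii).

By the polar decomposition there are contractions $O_z$ such that $\psi(z)$ is the Frobenius inner product of $\Delta$ with $Y_z=\bar z\otimes\tilde h^{-1/4}O_zh^{-1/4}$. By \eqref{ker},
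\[
|\langle Y_z,Y_w\rangle|\le\|\tilde h(w)^{-1/4}\tilde h(z)^{-1/4}\|_F\,\|h(z)^{-1/4}h(w)^{-1/4}\|_F\le k(z,w).
\]
The Schur test gives $\int\psi^2d\pi\le\|\Delta\|_F^2\sup_z\int k(z,w)\,d\pi(w)$ for any finite measure $\pi$. The uniform measure and the counting measure give the two statements in (iv).
\end{proof}

\section{An approximate null vector and proof of Proposition \ref{P2}}\label{S3}
In this section $\cA$ is fixed in the event of Proposition \ref{P4}. Let $\cH_n$ be the space of binary forms of degree $n$, with the norm $\|\cdot\|_2$ of $L^2(dz)$. The monomials are orthogonal, and $\|z_1^az_2^b\|_2^2=a!\,b!/(a+b+1)!$. The normalised monomials $f_b$ satisfy $\sum_b|f_b(z)|^2=n+1$. An element of $\cH_n^N$ has an $N\times(n+1)$ coefficient matrix in this basis, and is called real if that matrix is real. Put
\[
j=\lfloor N\ell^{-8}\rfloor,\qquad\varepsilon=\ell s/\sqrt N.
\]
Polynomial null vectors are the standard tool for singular pencils; see \cite{NP26}. We look for an approximate one, of degree $j-1$, whose coefficient matrix is well conditioned.

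\subsection{Polynomial sections}
Let $\bPi$ be the orthogonal projection of $L^2(dz;\mathbb C^{3N})$ onto $\{\cB v:v\in\cH_{j-1}^N\}$. We compare it with the pointwise projection $\Pi$. The argument is the $L^2$ method of H\"ormander and Skoda \cite{Ho65,Sk78}, which in this setting is short enough to give in full. Introduce the vector fields
\[
\partial=-\bar z_2\partial_{z_1}+\bar z_1\partial_{z_2},\qquad
\bar\partial=-z_2\partial_{\bar z_1}+z_1\partial_{\bar z_2},
\]
which are tangent to the unit sphere of $\mathbb C^2$ and satisfy $\bar\partial^*=-\partial$. Since $\partial\cB(z)=\cB(z^\perp)$ and $\bar\partial\cB=0$, we have $\bar\partial\Pi=\cB h^{-1}\cB(z^\perp)^*(1-\Pi)$. So (d) gives, for $y\in\mathbb C^{3N}$,
\begin{equation}\label{dPi}
\|\bar\partial\Pi\|_F^2=\tr\Theta\le2N,\qquad|(\bar\partial\Pi)y|^2\le\tfrac j2\,|(1-\Pi)y|^2.
\end{equation}

\begin{prop}\label{P6}
For $\Phi\in\cH_j^{3N}$ we have $\|\Pi\Phi-\bPi\Phi\|_2^2\le\frac2j\|(\bar\partial\Pi)\Phi\|_2^2$. Consequently $\|\Phi-\bPi\Phi\|_2^2\le2\|(1-\Pi)\Phi\|_2^2$.
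\end{prop}

\begin{proof}
Say that $f$ has weight $n$ if $f(e^{i\theta}z)=e^{in\theta}f(z)$. The field $\bar\partial$ raises the weight by two, and its kernel in weight $n$ is $\cH_n$. In weight $n$ we have $[\partial,\bar\partial]=n$, and so $\|\partial f\|_2^2\ge n\|f\|_2^2$.

Call a smooth function of the form $\varphi=\cB f$ a section. Since $\bar\partial(\cB f)=\cB\bar\partial f$, the field $\bar\partial$ maps sections of weight $j$ to sections of weight $j+2$. Its kernel is the range of $\bPi$, and its adjoint on sections is $-\Pi\partial$. For $\varphi=\cB f$ of weight $j+2$ we have $(1-\Pi)\partial\varphi=(1-\Pi)\cB(z^\perp)f$. Therefore
\[
\|\Pi\partial\varphi\|_2^2\ge\big(j+2-\max_z\|\Theta(z)\|\big)\|\varphi\|_2^2\ge\tfrac j2\|\varphi\|_2^2.
\]
The elliptic operators $\bar\partial^*\bar\partial$ and $\bar\partial\bar\partial^*$ on these sections have the same nonzero eigenvalues, which are thus at least $j/2$. Applying this to the section $\Pi\Phi$ proves the first claim. The second follows from \eqref{dPi} and Pythagoras' theorem.
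\end{proof}

\subsection{Prescribing eigenvalues}
\begin{prop}\label{P7}
There is a real $v\in\cH_{j-1}^N$ such that all $j$ singular values of its coefficient matrix $V$ lie in $[c\sqrt s,C\sqrt s]$, and the coefficient matrix $R$ of $\cA v$ satisfies $\|R\|\le C\sqrt{\ell\lambda s}$.
\end{prop}

\begin{proof}
Let $\iota(z)x=(z_1x,z_2x,0)$. This is an isometry of $\mathbb C^N$ into $\mathbb C^{3N}$, and $\iota^*\Pi\iota=P$. Take a standard real Gaussian $\xi\in\cH_{j-1}^N$ and define $v$ by $\cB v=\sqrt\lambda\,\bPi\iota\xi$. Then $v=\iota^*\bPi\iota\xi$ is real and Gaussian, with covariance operator at most the identity. For $x\in\mathbb R^N$ and real forms $f$ of the appropriate degree,
\begin{align*}
\E\langle v,xf\rangle^2&=\|\iota^*\bPi\iota xf\|_2^2\le\int x^TPx\,|f|^2dz,\\
\E\langle\cA v,xf\rangle^2&=\lambda\|\iota^*(1-\bPi)(0,0,xf)\|_2^2\le2\lambda\int x^T\tilde Px\,|f|^2dz.
\end{align*}
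The first line uses $\bPi\le\Pi$. The second uses Proposition \ref{P6} and $|(1-\Pi)(0,0,x)|^2=x^T\tilde Px$. Sum over a basis of $x$ and use (a), or over a basis of $f$ and use (c). The result is
\begin{equation}\label{vars}
\E V^TV\le2s,\qquad\E VV^T\le s\ell^{-4},\qquad\E R^TR\le4\lambda s,\qquad\E RR^T\le\lambda s.
\end{equation}

For a lower bound choose $\nu\sim3s$ with $\lambda_\nu=9\lambda$. Then $P_\nu=9P(1+8P)^{-1}\ge9P-72P^2$, so (a) implies $\tr P^2\ge s/13$. For $\|f\|_2=1$ we thus have $\sum_a\|Pe_af\|_2^2\ge s/13$. On the other hand, Proposition \ref{P6} and \eqref{dPi} give
\[
\sum_a\|\iota^*\bPi\iota e_af-Pe_af\|_2^2\le4N/j={\rm o}(s).
\]
Hence $\E V^TV\ge s/14$.

We now use the Gaussian series bound \cite[Th.~4.1.1]{Tr15}. For $n_1\times n_2$ matrices $Z_k$ and independent standard Gaussians $\xi_k$, it states that
\begin{equation}\label{nck}
\E\Big\|\sum\xi_kZ_k\Big\|\le\sqrt{2\log(n_1+n_2)}\,\max\Big(\Big\|\sum Z_kZ_k^T\Big\|,\Big\|\sum Z_k^TZ_k\Big\|\Big)^{1/2}.
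\end{equation}
By \eqref{vars}, $\E\|R\|\le C\sqrt{\ell\lambda s}$ and $\E\|V\|\le C\sqrt{\ell s}$.

It remains to show that $V^TV$ concentrates. Much more general results of this type are in \cite{BBvH23}, but here \eqref{nck} is enough. Write $V=\sum\xi_kV_k$, and let $V'$ be an independent copy. Then $V^TV-V'^TV'$ has the law of $V^TV'+V'^TV$. Applying \eqref{nck} conditionally on $V$ gives
\[
\E\|V^TV-\E V^TV\|\le2\E\|V^TV'\|\le C\sqrt\ell\,\big(\sqrt s\,\ell^{-2}\,\E\|V\|+\E\|Z\|\big),
\]
where $Z$ is the column of blocks $(V^TV_l)_l$. Thus $Z=\sum\xi_kZ_k$ with $Z_k=(V_k^TV_l)_l$. By \eqref{vars}, $\sum Z_k^TZ_k\le2s^2\ell^{-4}$. For a block vector $x=(x_l)$, using twice that the covariance of $V$ is at most the identity,
\[
\sum_k\Big|\sum_lV_l^TV_kx_l\Big|^2\le\sum_{a,b}\Big|\sum_lV_l^Te_a\,x_l(b)\Big|^2=\sum_b\Big\|\sum_lx_l(b)V_l\Big\|_F^2\le|x|^2.
\]
So $\sum Z_kZ_k^T\le1$, and $\E\|Z\|\le Cs\ell^{-3/2}$. Altogether $\E\|V^TV-\E V^TV\|\le Cs/\ell$. By Markov's inequality some value of $\xi$ has all the stated properties.
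\end{proof}

Fix such a $v$, and note that $1\le|v(z)|\le N$ for all $z$. The map $y\mapsto y^Tv$ from $\mathbb R^N$ to real forms of degree $j-1$ has a right inverse of norm at most $C/\sqrt s$. By Euler's identity, any $f\in\cH_j$ equals $z_1f_1+z_2f_2$ with $f_i=\partial_{z_i}f/j$, and $\|f_1\|_2^2+\|f_2\|_2^2=(1+1/j)\|f\|_2^2$. Apply these two maps row by row. For each real $\varrho\in\cH_j^N$, identified with its coefficient matrix, we obtain a real pencil $D_\varrho$ such that
\begin{equation}\label{solve}
D_\varrho v=\varrho,\qquad D_\varrho=\varrho\,\mathsf J\ \text{ as an $N\times2N$ matrix},\qquad\|\mathsf J\|\le C/\sqrt s.
\end{equation}

\begin{proof}[Proof of Proposition \ref{P2}(i)]
The multiples of $q$ have codimension at most $M$ in $\cH_j$. Let $\varrho$ be the entrywise projection of $-\cA v$ onto their orthogonal complement, and put $\Delta=D_\varrho$. Then $\Delta$ has rank at most $M$, and
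\begin{equation}\label{small}
\|\Delta\|\le C\sqrt{\ell\lambda}={\rm o}(\varepsilon).
\end{equation}
Every entry of $(\cA+\Delta)v$ is a multiple of $q$. On multiplying by the adjugate, the same is seen to hold for $\det(\cA+\Delta)\,v$. The entries of $v$ span $\cH_{j-1}$, so they have no common factor. Hence $q$ divides $\det(\cA+\Delta)$.
\end{proof}

\subsection{No real eigenvalues}\label{S3.3}
Prescribing some eigenvalues gives no control over the others, so clearing the equator needs a further idea. We first make the pencil almost exactly singular along the whole equator. A minute second perturbation then dictates the sign of the determinant there. Put
\[
L=\ell^{48},\qquad L'=\ell^9L,\qquad n_0=10\sqrt{NL},\qquad n_1=5\sqrt{jL'}.
\]

\begin{prop}\label{P8}
There is a real $\Delta$, with $\|\Delta\|<\varepsilon$ and $\|\Delta\|_F^2<\varepsilon^2n_1$, such that $\cA+\Delta$ is regular and has no real eigenvalue if $N$ is even, and exactly one, which is simple, if $N$ is odd.
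\end{prop}

\begin{proof}
On the equator $x=(\cos\theta,\sin\theta)$, a form $f\in\cH_n$ is a sum of modes $\hat f_ke^{ik\theta}$ with $|k|\le n$ and $k\equiv n\pmod2$. Passing to the variables $(z_1\pm iz_2)/\sqrt2$ and using the entropy bounds for binomial coefficients gives
\begin{equation}\label{four}
\|f\|_2^2=\sum_k\frac{|\hat f_k|^2}{w_{n,k}},\qquad
e^{-k^2/n}\le w_{n,k}:=\frac{n+1}{2^n}\binom{n}{\frac{n+k}2}\le(n+1)e^{-k^2/2n}.
\end{equation}

\emph{Step 1: making the pencil nearly singular.} Let $\varrho_1$ consist of the modes $|k|\le n_1$ of $-\cA v$, and put $\Delta_1=D_{\varrho_1}$. This pencil has rank at most $n_1+1$ and satisfies \eqref{small}. By \eqref{four}, on the equator,
\begin{equation}\label{tiny}
|(\cA+\Delta_1)v|\le N^2e^{-n_1^2/4j}\le e^{-6L'}.
\end{equation}

\emph{Step 2: separating the second singular value.} Let the rows of $\Delta_2$ be $N^{-3}$ times independent standard Gaussian vectors in the space
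\[
\{(y,y')\in\mathbb R^{2N}:(z_1y+z_2y')^Tv\equiv0\},
\]
and put $\cA'=\cA+\Delta_1+\Delta_2$. Since $\Delta_2v=0$, the bound \eqref{tiny} holds for $\cA'$.

Fix a real point $x$, and rotate so that $x=(1,0)$. If $y\perp v(x)$ then $y^Tv=z_2f$ for some form $f$, and $\|z_1f\|_2\le\sqrt j\,\|z_2f\|_2$. Solving $y'^Tv=-z_1f$ gives an element $(y,y')$ of the above space with norm at most $\sqrt N|y|$. So the rows of $\Delta_2(x)$ have covariance at least $N^{-7}$ on $v(x)^\perp$.

Consider the $N\times(N-1)$ restriction of $\cA'(x)$ to $v(x)^\perp$. The span of any $N-2$ columns has codimension at least two. The remaining column is therefore within distance $b$ of it with probability at most $N^7b^2$. It follows that the least singular value of the restriction, and hence also $\sigma_2(\cA'(x))$, is below $b$ with probability at most $N^9b^2$. Take $b=2N^{-12}$ and a net of $N^{13}$ equally spaced points. We see that $\Delta_2$ can be fixed so that $\|\Delta_2\|_F\le2N^{-2}$ and
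\begin{equation}\label{gap}
\sigma_2(\cA'(x))\ge N^{-12}\quad\text{for all real }x.
\end{equation}

\emph{Step 3: the adjugate.} Put $\mathsf C=e^{-c_N}\operatorname{adj}\cA'$ and $u=\mathsf C^Tv$, a real vector of forms of degree $N+j-2$. By Proposition \ref{P5}(i),(ii),
\begin{equation}\label{cau}
e^{-c_N}|\det(\cA'(z)+X)|\le e^{L/2}\qquad\text{for all $z$ and all complex $X$ with }\|X\|\le\varepsilon.
\end{equation}
Cauchy's estimate gives $\|\mathsf C\|\le e^{L/2}/\varepsilon$, so $|u|\le e^L$ on the whole sphere.

At a real point, add $1/N$ to the least singular value of $\cA'(x)$ and apply Proposition \ref{P5}(iii), which is permitted by \eqref{gap}. The norm of the adjugate is the product of the other singular values, so $\|\mathsf C(x)\|\ge e^{-L/2}$. Next, \eqref{tiny} and \eqref{gap} imply $|\cA'(x)y|\ge\frac12N^{-12}|y|$ for $y\perp v(x)$. Also $\|\cA'\mathsf C\|=e^{-c_N}|\det\cA'|=\sigma_1(\cA')\|\mathsf C\|$. Consequently, on the equator,
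\begin{equation}\label{adj}
e^{-c_N}|\det\cA'|\le e^{-5L'},\qquad\Big\|\mathsf C-\frac{vu^T}{|v|^2}\Big\|\le e^{-5L'},\qquad|u|\ge e^{-L}.
\end{equation}

\emph{Step 4: choosing the sign.} Let $q=1$ for even $N$ and $q=z_1$ for odd $N$. The degree of $qu$ is at most $2N$ and has the parity of $j$. Let $\varrho\in\cH_j^N$ be the real vector whose restriction to the equator consists of the modes $|k|\le n_0$ of $qu$. (A truncation of this kind is used for Kostlan polynomials in \cite{DL22}.) By \eqref{four},
\[
|\varrho-qu|\le e^{-11L}\ \text{ on the equator},\qquad\|\varrho\|_2\le e^{L+n_0^2/2j}\le e^{L'}.
\]
Put $t=e^{-3L'}$ and $\Delta=\Delta_1+\Delta_2+tD_\varrho$. This satisfies the stated norm bounds.

Expand $\det(\cA'+tD_\varrho)$ to first order in $t$, bounding the remainder by \eqref{cau}. In view of \eqref{adj} and $D_\varrho v=\varrho$, we obtain on the equator
\[
t^{-1}e^{-c_N}|v|^2\det(\cA+\Delta)=u^T\varrho+{\rm O}(e^{-L'/2})=q|u|^2+\mathcal R,\qquad|\mathcal R|\le2e^{-10L}.
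\]
Both $\mathcal R$ and $|u|^2$ are trigonometric polynomials of degree at most $5N$, and $e^{-L}\le|u|\le e^L$. Bernstein's inequality shows that $\mathcal R/|u|^2$ and its derivative are ${\rm o}(1)$. So on $0\le\theta<\pi$ the determinant has no zero if $q=1$, and a single simple zero if $q=\cos\theta$.
\end{proof}

\subsection{Exactly $M$ real eigenvalues}\label{S3.4}
We first observe that a real pencil whose determinant is a multiple of $M$ real linear factors is a limit of regular pencils with at least $M$ simple real eigenvalues. If the pencil is regular, successive deflation of real eigenvectors makes it block upper triangular with a triangular leading $M\times M$ block. It then suffices to perturb that diagonal.

If the pencil $z_1A'+z_2B'$ is singular, it can be made fully triangular over $\mathbb R$, and we again perturb the diagonal. To see this, choose a real $x\ne0$ with $A'x=0$. When $B'x\ne0$, bases beginning with $x$ and $B'x$ reduce the claim to a singular pencil of size $N-1$. When $B'x=0$, the first column vanishes, and the remaining $N\times(N-1)$ pencil must be made upper Hessenberg. A left null vector of its first matrix makes the last row equal to $z_2b^T$, and a change of columns makes $b$ a multiple of the last basis vector. Now delete the last row and column and repeat.

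\begin{proof}[Proof of Proposition \ref{P2}(ii)]
The case $M\le1$ is Proposition \ref{P8}. For $M\ge2$ consider the open convex set
\[
\mathcal K=\{\cA+\Delta:\ \|\Delta\|<\varepsilon,\ \|\Delta\|_F^2<\varepsilon^2(M+n_1)\}.
\]
By Proposition \ref{P8} it has a nonempty open subset on which $\cN\le1$. By part (i) with a real-rooted $q$, the bound \eqref{small} and the observation above, it has one on which $\cN\ge M$.

Remove from $\mathcal K$ the pencils in which both matrices are singular, and those with at most $N-2$ distinct eigenvalues. These sets have codimension at least two. For the second, this is the classical fact about a single matrix, applied to the quotient of the two matrices. What remains of $\mathcal K$ is therefore connected. Each remaining pencil has at most one double eigenvalue and all others simple, so nearby values of $\cN$ differ from its own by at most two. If $M$ were not attained, $\{\cN<M\}$ and $\{\cN>M\}$ would disconnect this set.
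\end{proof}

\begin{remark}\label{R1}
A real pencil with $N$ distinct real eigenvalues is diagonalisable over $\mathbb R$, so as a tensor it has rank $N$. By the observation above, every regular pencil with $\cN=N$ is a limit of these. Conversely, a tensor of real rank at most $N$ is a pencil $X(z_1D_1+z_2D_2)Y$ with real $X,Y$ and real diagonal $D_1,D_2$. It is thus a limit of regular pencils with $\cN=N$. Hence $d_{N,N}$ is the distance to the tensors of real rank at most $N$.
\end{remark}

\section{Stability and proofs of Propositions \ref{P3} and \ref{P1}}\label{S4}
Proposition \ref{P2}(i) shows that a small perturbation can bring many eigenvalues to one place. We first bound the number that can be gathered in a given region. We then show that on most short arcs of the equator nothing changes. Put $r_1=\ell^{50}/\sqrt N$.

\subsection{Points where the pencil is well invertible}
\begin{prop}\label{P9}
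For any fixed disc of radius $r_1$, it is overwhelmingly likely that the disc contains a point $p$ with $\sigma_1(\cA(p))\ge c/\sqrt N$.
\end{prop}

\begin{proof}
Choose $k=\lceil\ell^2\rceil$ points $p_i$ in the disc such that the $2k$ points $p_i,\bar p_i$ have mutual distances at least $\ell^{47}/\sqrt N$. Let $y_i$ be a unit vector annihilated by the first $N-1$ rows of $\cA(p_i)$. Then $\bar y_i$ plays the same role at $\bar p_i$. With $\nu=s$ we have $y_iy_i^*\le(s+1)W_{N-1}(p_i)$. By \eqref{Fn} it is overwhelmingly likely that the $2k$ vectors $y_i,\bar y_i$ have mutual inner products ${\rm O}(\ell^{-3})$.

Condition on first $N-1$ rows for which this holds, and let $G_i$ be the last entry of $\cA(p_i)y_i$. The real and imaginary parts of the $G_i$ are jointly Gaussian, with covariance matrix at least $1/4$. So the probability that $|G_i|\le1/10$ for at least half of the indices is at most $2^k50^{-k/2}\le e^{-k}$. Now $|\cA(p_i)^{-1}e_N|=1/|G_i|$. By orthogonal invariance, as in \cite{SST06}, we may replace $e_N$ by an independent uniform real unit vector $e$. Thus it is overwhelmingly likely that $|\cA(p_i)^{-1}e|<10$ for more than half of the indices.

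On the other hand, given $\cA$, each inequality $|\cA(p_i)^{-1}e|\ge c'/(\sqrt N\sigma_1(\cA(p_i)))$ has probability at least $3/4$, for a suitable absolute $c'>0$. This follows on projecting $e$ onto the least left singular vector. With probability at least $1/2$, at least half of these inequalities hold. So the event that $\sigma_1(\cA(p_i))\le c'/(10\sqrt N)$ for every $i$ has probability at most $2e^{-c\ell^2}$.
\end{proof}

Apply this to the discs about a maximal $3r_1$-separated set. It is overwhelmingly likely that we obtain a set $\mathcal G$ of such points $p$ which is $r_1$-separated and comes within $4r_1$ of every point of the sphere. We work on this event and that of Proposition \ref{P4}.

\subsection{Counting eigenvalues in a region}
Let $\cA+\Delta$ be regular. Call $p\in\mathcal G$ \emph{quiet} if $\psi(p)\le s^{-2}$ and the mean of $\psi$ over $D(p,r)$ is at most $1$ for all $r_1\le r\le1$. Let $n(\Delta)$ be the number of points of $\mathcal G$ that are not quiet. Then
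\begin{equation}\label{nq}
n(\Delta)\le\ell^CN\|\Delta\|_F^2,\qquad n(\Delta)=0\ \text{ if }\|\Delta\|\le\ell^{-C}/\sqrt N.
\end{equation}
The second statement is immediate from Proposition \ref{P5}(i). For the first, the points with $\psi(p)>s^{-2}$ are counted by Proposition \ref{P5}(iv). By Vitali's lemma, the others are covered by the fivefold enlargements of disjoint discs $D_i$ whose radii satisfy $r_1^2\le\rho_i^2\le\int_{D_i}\psi^2dz$. Each enlargement contains at most $C\rho_i^2/r_1^2$ points of $\mathcal G$, and Proposition \ref{P5}(iv) applies again.

\begin{prop}\label{P10}
A union of $k$ discs of radius $r_1$ contains at most $C\ell^{100}(k+n(\Delta))$ eigenvalues of $\cA+\Delta$.
\end{prop}

\begin{proof}
Up to an additive constant, $f(z)=\log|\det(\cA+\Delta)(z)|$ is the sum of $\log\tau(z,w)$ over the eigenvalues $w$. By Jensen's formula in a stereographic coordinate centred at $p$, the mean of $\log\tau(\cdot,w)$ on the circle of radius $t$ about $p$ exceeds $\log\tau(p,w)$ by at least
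\[
\log^+\big(t/\tau(p,w)\big)+\tfrac12\log(1-t^2).
\]
Write $n(p,r)$ for the number of eigenvalues in $D(p,r)$. Averaging over $t^2\in[0,r^2]$ gives, for $r\le1$,
\begin{equation}\label{jen}
\frac1{r^2}\int_{D(p,r)}f\,dz-f(p)\ge\tfrac14\,n(p,r/2)-\tfrac12Nr^2.
\end{equation}

Let $p$ be quiet. The matrix $\tilde h^{-1/4}\cA(p)h^{-1/4}$ has least singular value at least $c/s$, and $\Delta$ changes it by at most $s^{-2}$. Hence $\sigma_1((\cA+\Delta)(p))\ge1/N$. By Proposition \ref{P5}(ii),(iii), the left side of \eqref{jen} is at most $C\ell s={\rm o}(Nr_1^2)$ for $r\ge r_1$. It follows that
\begin{equation}\label{dens}
n(p,r)\le16Nr^2\qquad(r\ge r_1),
\end{equation}
the case $r>1/2$ being trivial.

If there is no quiet point then $n(\Delta)\ge c/r_1^2$, and there is nothing to prove. Otherwise, by \eqref{dens}, each of the $k$ discs contains at most $CNr_1^2$ eigenvalues lying within $20r_1$ of a quiet point. To every eigenvalue $w$ at a distance $\rho>20r_1$ from the set of quiet points, attach the open disc $D(w,\rho)$. Select disjoint ones whose fivefold enlargements cover these eigenvalues. By \eqref{dens} an enlargement contains at most $CN\rho^2$ eigenvalues. The disc itself contains at least $c\rho^2/r_1^2$ points of $\mathcal G$, none of them quiet. So these eigenvalues number at most $CNr_1^2\,n(\Delta)$. Finally, $Nr_1^2=\ell^{100}$.
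\end{proof}

\subsection{Short arcs of the equator}
\begin{proof}[Proof of Proposition \ref{P3}]
Divide the equator into $\lceil\ell^{400}\sqrt N\rceil$ equal arcs. Up to normalisation, the arc with centre $x$ consists of the points $x+\zeta N^{-1/2}x^\perp$ with $-\delta\le\zeta<\delta$, where $\delta$ is of order $\ell^{-400}$. We may assume $\|\Delta\|\le\delta$, since otherwise the right side of \eqref{stab} exceeds $N$.

For real $x$, the matrices $\cA(x)$ and $\cA(x^\perp)$ are independent standard real Gaussian matrices. Work in the singular bases of $\cA(x)$, with singular values $\sigma_1\le\sigma_2\le\cdots$. Let $G$ be the $(1,1)$ entry of $\cA(x^\perp)$ in these bases, and put $Y=N^{-1/2}\tilde h(x)^{-1/4}\cA(x^\perp)h(x)^{-1/4}$. Call the arc \emph{typical} if
\begin{equation}\label{typ}
\|Y\|_F\le\ell^2,\quad|G|\le\ell,\quad\sqrt N\sigma_2\ge s\delta^{1/2},\quad\big|\sqrt N\sigma_1-\delta|G|\big|\ge\ell^5s\delta^{3/2}.
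\end{equation}
This notion does not involve $\Delta$.

The first two conditions are overwhelmingly likely, because $\|Y\|_F^2$ has conditional mean $(\tr h^{-1/2})^2/N\le C\ell^2$. For the others we use Szarek's bound \cite{Sz91}, which for $k=1,2$ says that $\sqrt N\sigma_k\le b$ has probability at most $Cb^{k^2}$. The third condition thus fails with probability at most $Cs^4\delta^2$. If $|G|\le\ell$, failure of the fourth requires $\sqrt N\sigma_1\le2\ell\delta$, and confines the independent variable $|G|$ to an interval of length $2\ell^5s\delta^{1/2}$. This has probability at most $C\ell^6s\delta^{3/2}$. The expected number of atypical arcs is therefore at most $C\ell^{-150}\sqrt N$. With probability tending to one there are at most $\ell^{-103}\sqrt N$ of them.

Take a typical arc with $\psi(x)\le\delta^2$. For complex $|\zeta|\le\delta$, evaluate either $\cA$ or $\cA+\Delta$ at $x+\zeta N^{-1/2}x^\perp$, and multiply by $\tilde h(x)^{-1/4}$ on the left and $h(x)^{-1/4}$ on the right. In both cases the result is
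\[
\operatorname{diag}(a_i)+\zeta Y+{\rm O}(\delta^2),\qquad a_i=\sigma_i/\sqrt{\lambda+\sigma_i^2},
\]
with the error measured in operator norm. By \eqref{typ}, $a_2\ge\delta^{1/2}/2$. So the block obtained by deleting the first row and column is invertible throughout the disc, and its Schur complement is
\[
\frac{\sqrt N\sigma_1+\zeta G}{\sqrt{N\lambda+N\sigma_1^2}}+{\rm O}(\ell^4\delta^{3/2}).
\]
On $|\zeta|=\delta$ the first term has modulus at least $\ell^5\delta^{3/2}/2$. By Rouch\'e's theorem, the two pencils have the same number of eigenvalues in the disc, and this number is $0$ or $1$. A lone eigenvalue is real, by conjugation symmetry. So the two pencils have equally many eigenvalues on the arc.

By Proposition \ref{P5}(iv), at most $\ell^CN\|\Delta\|_F^2$ arcs have $\psi(x)>\delta^2$. By Proposition \ref{P5}(i) there are none if $\|\Delta\|\le\ell^{-C}/\sqrt N$. Cover each of these arcs, and each atypical arc, by a disc of radius $r_1$. Proposition \ref{P10}, applied both to $\cA+\Delta$ and to $\cA$, bounds the number of eigenvalues in these discs. Together with \eqref{nq} this gives both assertions.
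\end{proof}

\begin{proof}[Proof of Proposition \ref{P1}]
The variance of $\cN(\cA)$ is ${\rm O}(\sqrt N)$ \cite{FM12}, so $|\cN(\cA)-\mu_N|\le N^{1/3}$ with probability tending to one. If $|M-\mu_N|\ge\sqrt N/\ell$, then
\[
|M-\cN(\cA)|-\ell^{-2}\sqrt N\ge\tfrac12|M-\mu_N|.
\]
The two lower bounds in \eqref{main} now follow from Proposition \ref{P3}. In the same range $M+\sqrt N\le C\ell\,|M-\mu_N|$, so the upper bounds follow from Proposition \ref{P2}(ii).
\end{proof}

\begin{remark}
We have made no attempt to lower the powers of $\log N$, and we do not know whether they can be removed when $|M-\mu_N|\ge c\sqrt N$. In the window $|M-\mu_N|<\sqrt N/\log N$, which contains the local central limit regime of \cite{FM12}, only the upper bound of Proposition \ref{P2}(ii) is claimed. The lower bounds in \eqref{main} cannot hold throughout that window, since the distance vanishes at $M=\cN(\cA)$.
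\end{remark}

\end{document}
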